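# Statistical-Communication Tradeoff in Sparse Single Index Models with Distributed Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sparse Gaussian single index models whose $d$ features are divided among $K$ machines. Every machine sees all $n$ labels, has unlimited time and memory, and may interact with the others for any number of rounds. Without any hardness conjecture, we prove for two models that the communication needed to detect an $s$-sparse signal jumps at the sample size predicted by statistical queries.

For mixed regression with imbalance $\alpha$ and signal-to-noise ratio $\gamma\le c/\log d$, that size is $n_*=\min\{s^2/\gamma^2,\ s/(\alpha^2\gamma)\}$. Up to logarithmic factors, one bit per machine suffices above $n_*$, while between $s/\gamma^2$ and $n_*$ the optimal cost is $sd/\gamma^2$ bits. This is the cost of pooling enough raw data for exhaustive search. The same holds, with thresholds $s$ and $s^2$ and cost $sd$, for phase retrieval with a bounded link, Gaussian input noise and logistic output noise of any fixed positive levels.

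The lower bounds assume $d\gg s^4n$, $s\ge C\log^4d$ and $K\gg s^2$. For finding an active feature, $K\ge2s$ suffices. For arbitrary links, including noiseless ones, we prove a weaker bound of order $d/s^2$ when no single feature is informative. Both bounds yield iteration lower bounds for finite-precision coordinatewise first-order methods.

## 1 Introduction

In a sparse single index model, the response $Y$ depends on $X\sim N(0,I_d)$ only through $X^\top v$, where $v$ is an $s$-sparse unit vector. Wang, Yang and Wang [1] asked what a nonlinear link costs. Their hard instance is the mixed regression model

$$Y=\eta\cdot(\sqrt\gamma\,X^\top v+\epsilon),\qquad \epsilon\sim N(0,1),\qquad \mathbb P(\eta=\pm1)=(1\pm\alpha)/2, \tag{1.1}$$

where $X,\epsilon,\eta$ are independent and $\alpha\in[0,1]$. Up to logarithmic factors, exhaustive search detects the signal from $s/\gamma^2$ samples. In contrast, tests that make polynomially many statistical queries need

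$$n_*=\frac{s^2}{\gamma^2}\wedge\frac{s}{\alpha^2\gamma} \tag{1.2}$$

samples. Applying Stein's identities to one feature at a time attains (1.2).

A statistical query algorithm receives adversarially perturbed expectations. Practical methods instead hold the actual sample and reuse it many times. Gradient descent, thresholding and message passing share a different restriction: they process each feature separately and combine the results through short messages. We therefore ask the following question.

*Below $n_*$, how much information must the features exchange before the signal can be found?*

We answer it in the blackboard model, with the features split among $K$ machines. Suppose that $\gamma\le c/\log d$, $s\ge C\log^4d$, $d\gg s^4n$ and $K\gg s^2$. Up to logarithmic factors, the cost of testing in (1.1) is as follows.

| Sample size | Communication |
|---|---|
| $s/\gamma^2\lesssim n\lesssim n_*$ | $sd/\gamma^2$ bits are necessary and sufficient |
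| $n\gtrsim n_*$ | $K$ bits are sufficient |

Thus, throughout the conjectured hard phase, no interactive scheme substantially improves on transmitting $s/\gamma^2$ complete samples. Additional samples give essentially no saving until $n$ reaches $n_*$.

The lower bound holds for a class of regular links. This class also contains phase retrieval with a bounded link and arbitrarily small fixed Gaussian input noise and logistic output noise. In that model, when $n\lesssim s^2$ and $d\gg s^4n$, coordinatewise first-order methods with logarithmic word length need about $d/n$ iterations, up to logarithmic factors. These results concern communication and iterations. They do not bound the running time of general algorithms.

The main difficulty is feedback. In phase retrieval, $sd$ bits allow a protocol to publish about $d/s$ entire columns, and it can direct its budget toward any feature that looks promising. We show that the active features nevertheless attract only a constant multiple of their proportional share of information. Deactivating one feature amounts to a small shift of the other active columns. A protocol can be sensitive to a few such shifts. However, its likelihood ratio, as a function of the shift, is close to a class of small Rademacher complexity. Hence it cannot be sensitive to the shifts of many candidate features.

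**Related Work.** Evidence for gaps in sparse single index models comes from statistical queries [1, 2], low-degree polynomials [3] and reductions from variants of planted clique [4]. The generative exponent was introduced in [5]. Celentano, Montanari and Wu [6] prove lower bounds for first-order methods, including for sparse phase retrieval, with a fixed number of iterations in the proportional regime.

Steinhardt, Valiant and Wager [7] relate statistical queries to memory and communication. Unconditional bounds are known for sparse mean estimation [8], tensor PCA and non-Gaussian component analysis [9, 10], and sparse PCA [11]. These works split or stream the *samples*. Their bounds do not apply to a machine that holds a feature for the entire sample.

The closest model is that of Hadar, Liu, Polyanskiy and Shayevitz [12], who show that two parties need order $\rho^{-2}$ bits to detect a correlation $\rho$. Recent work treats sparse covariance estimation [13] and regression [14] with split features. In our problem, the set of machines holding correlated data is itself unknown. We use the rectangle and direct-sum methods of information complexity [15, 8]. Stopping a computation before it becomes informative is an idea familiar from Raz [16].

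**Notation.** We write $c,C$ for positive constants, which are absolute unless stated otherwise. Logarithms are natural. We denote the orthonormal Hermite polynomials by $h_k$ and the measure $N(0,I_n)$ by $\mathcal N$. Asymptotic statements refer to $d\to\infty$, and $s\ge2$ throughout.

## 2 Background

### 2.1 Statistical Model

Let $U,G\sim N(0,I_d)$ be independent and let $\tau\in[0,1)$. We set

$$X=\sqrt{1-\tau}\,U+\sqrt\tau\,G,\qquad Z=U^\top v, \tag{2.1}$$

and draw $Y$ from a Markov kernel applied to $Z$. Only $(X,Y)$ is observed. Every Gaussian single index model has this form with $\tau=0$. A positive $\tau$ represents Gaussian noise inside the link.

Given $n$ independent samples, let $\mathbf y$ be the vector of labels and let $\mathbf x_j,\mathbf u_j\in\mathbb R^n$ be the $j$-th columns. We write $\mathbb P_v$ for the law of the sample. Under the null law $\mathbb P_0$, the response has the same marginal and is independent of $X$. The risk of a test $\phi$ is

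$$R_n(\phi)=\mathbb P_0(\phi=1)+\sup_{\|v\|_2=1,\ \|v\|_0\le s}\mathbb P_v(\phi=0).$$

A test is asymptotically powerful if its risk tends to zero, and asymptotically powerless if its risk is at least $1-o(1)$.

Define

$$\lambda_k(y)=\mathbb E[h_k(Z)\mid Y=y],\qquad \Lambda=\sum_{k\ge1}s^{-k}\,\mathbb E\lambda_k(Y)^2 .$$

If $v_j=s^{-1/2}$, then $\mathbb E[h_k(U_j)\mid Z,Y]=s^{-k/2}h_k(Z)$. Hence the density of $(U_j,Y)$ relative to the product of its marginals is

$$r(u,y)=1+\sum_{k\ge1}s^{-k/2}\lambda_k(y)h_k(u). \tag{2.2}$$

Thus $\Lambda$ is the $\chi^2$-information between the label and one active coordinate of $U$. Since $\mathbb E\lambda_k^2\le1$, a link with $\lambda_1=\dots=\lambda_{k-1}=0$ has $\Lambda\le2s^{-k}$.

**Assumption 2.1.** We have $\tau>0$. Given $Z=z$, the response has density $e^{\varphi_y(z)}$ at $y$ with respect to a fixed measure, where $\varphi_y\in C^2(\mathbb R)$. There are $\kappa>0$ and a set $\mathcal Y$ with $\mathbb P(Y\notin\mathcal Y)\le d^{-3}$ such that each $y\in\mathcal Y$ satisfies at least one of

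$$\text{(a)}\ \ 2\|\varphi_y''\|_\infty\le\kappa\wedge1,\qquad\quad \text{(b)}\ \ 3\|\varphi_y'\|_\infty\exp(\sup\varphi_y-\inf\varphi_y)\le\kappa .$$

### 2.2 Communication Model

**Definition 2.2.** The columns are divided into $K$ fixed blocks of equal size, one for each machine. The labels and the link are public. In a *$B$-bit protocol*, the machines write at most $B$ bits in total on a common blackboard. The labels, public randomness and previous bits determine the next speaker. Its bit may also depend arbitrarily on its own columns and private randomness. The output is a possibly randomized function of the public information.

We pad transcripts to a fixed length. We write $\Pi[t]$ for the $t$-th bit and $\Pi_t$ for the first $t$ bits. For fixed labels and public randomness, a protocol has the rectangle property

$$\mathbb P(\Pi_t=\pi\mid\text{inputs})=\prod_{\ell}A_\ell(\pi,\text{input of machine }\ell). \tag{2.3}$$

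In particular, independent inputs remain independent given $\Pi_t$. For such inputs, a bit changes the posterior of its speaker's input only.

Our lower bounds use the following prior. Draw $(J_1,\dots,J_s)$ uniformly among tuples of features held by distinct machines. Set $S=\{J_1,\dots,J_s\}$ and $v=s^{-1/2}\mathbf 1_S$, and write $\mathbb P_S=\mathbb P_v$.

## 3 Main Results

### 3.1 Lower Bound for Regular Links

**Theorem 3.1.** There are absolute constants $c,C$ for which the following holds. Under Assumption 2.1, let

$$m=d\wedge\frac{c\,\tau s^2}{\kappa^2\log^4d},$$

and suppose that

$$K\ge2s,\qquad s\ge C\log^4d,\qquad n\vee C\log d\le m,\qquad n\Lambda\le c/\log d .$$

(i) If a $B$-bit protocol outputs a list $\widehat S$ of at most $M$ features, then under the prior of §2.2,

$$\mathbb P(\widehat S\cap S\ne\emptyset)\le C\Big(\frac{sB}{md}+s^2\sqrt{\frac nd}+\frac{sM}{d}\Big). \tag{3.1}$$

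(ii) Every test $\phi$ computed by a $B$-bit protocol satisfies

$$R_n(\phi)\ge1-C\Big(\frac{sB}{md}+s^2\sqrt{\frac nd}+\frac{s^2}{K}\Big)^{1/2}. \tag{3.2}$$

*Proof.* The argument is given in §B.1. □

When $d\gg s^4n$, part (i) says that $o(md/s)$ bits cannot produce a list of $o(d/s)$ features containing even one active feature.

### 3.2 The Tradeoff in Two Models

**Corollary 3.2.** Consider (1.1) with $\gamma\le c/\log d$.

(i) Suppose that $s\ge C\log^4d$, $s^2=o(K)$, $s^4n=o(d)$ and

$$C\,\frac{s\log d}{\gamma^2}\le n\le c\,\frac{n_*}{\log^6d}.$$

Then every protocol with $o\big(sd/(\gamma^2\log^6d)\big)$ bits is asymptotically powerless. Some protocol with $O(sd\log^2d/\gamma^2)$ bits is asymptotically powerful.

(ii) If $n\ge Cn_*\log d$, some protocol with $K$ bits is asymptotically powerful.

The second model allows a strong signal. Let

$$Y=f(X^\top v+\sigma_0\xi)+\sigma_1\epsilon, \tag{3.3}$$

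where $\xi$ is standard Gaussian, $\epsilon$ is standard logistic, and $X,\xi,\epsilon$ are independent. The levels $\sigma_0,\sigma_1>0$ are fixed. The fixed link $f\in C^2$ is even, bounded, Lipschitz and strictly increasing on $[0,\infty)$. An example is the saturating intensity $f(z)=z^2/(1+az^2)$ for any $a>0$.

**Corollary 3.3.** Consider (3.3), and let constants depend on $f,\sigma_0,\sigma_1$.

(i) Suppose that $s^2=o(K)$, $s^4n=o(d)$ and $Cs\log d\le n\le cs^2/\log^4d$. Then every protocol with $o(sd/\log^4d)$ bits is asymptotically powerless. Some protocol with $O(sd\log^2d)$ bits is asymptotically powerful.

(ii) If $n\ge Cs^2\log d$, some protocol with $K$ bits is asymptotically powerful.

*Proof.* Both corollaries are derived in §B.2. □

### 3.3 Lower Bound for Arbitrary Links

An elementary argument gives a weaker bound with no regularity assumption.

**Proposition 3.4.** Consider any model of §2.1, with $\tau=0$ allowed, and let $K\ge s$. For every $B$-bit protocol, the laws of the public information satisfy

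$$\mathbb E_S\,\mathrm{TV}(\mathbb P_S,\mathbb P_0)\le\Delta:=s\sqrt{2B(1+\Lambda)^n/d}.$$

Consequently, every test has risk at least $1-\Delta$, and every list of $M$ features meets $S$ with probability at most $sM/d+\Delta$.

*Proof.* The argument is given in §B.3. □

Fix $\varepsilon\in(0,1)$. For a link of generative exponent $k$, protocols with $o(d^{1-\varepsilon}/s^2)$ bits are therefore powerless when $n\le(\varepsilon/2)s^k\log d$. Noiseless phase retrieval is the case $k=2$. For (1.1) with $\gamma\le1/2$, the bound (B.5) below gives the same conclusion when $n\le(\varepsilon/10)n_*\log d$. At these budgets, the logarithm in Corollary 3.2(ii) is necessary.

### 3.4 Implication for Iterative Estimation

A *coordinatewise method with word length $w$* runs for $R\ge1$ rounds. In each round, every feature produces a vector of $n$ integers of $w$ bits each, and the sum of these $d$ vectors is announced. A feature's vector may depend arbitrarily on its column, the labels and the previous sums. At the end, feature $j$ outputs $\widehat v_j$ from the same information, and we require $\|\widehat v\|_2\le1$.

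This class contains fixed-point implementations of gradient descent on any loss of the fitted values and labels, with any separable proximal step. It also contains approximate message passing with separable denoisers.

**Corollary 3.5.** Suppose that $2s$ divides $d$. Under the prior of §2.2 with $K=2s$, every coordinatewise method has $\widehat v^\top v\to0$ in probability in each of the following cases.

(i) The model is (3.3), $s\ge C\log^4d$, $n\le cs^2/\log^4d$, $s^4n=o(d)$, and

$$R=o\Big(\frac{d}{n(w+\log d)\log^4d}\Big).$$

Here $c$ may depend on $f,\sigma_0,\sigma_1$.

(ii) The link is arbitrary, $n\Lambda=O(1)$, and $R=o\big(d/(s^3n(w+\log d))\big)$.

*Proof.* The argument is given in §B.4. □

**Scope.** The tight bound needs $d$ to be polynomially larger than $n$. It does not cover noiseless phase retrieval, or (1.1) at constant signal-to-noise ratio. For fixed regular links of generative exponent at least three, it reaches only $n\approx s^2$. In these remaining cases we prove only Proposition 3.4.

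## A Upper Bounds

The protocols below implement the Stein tests of [1]. Let $\psi_1,\psi_2$ be functions bounded by one in absolute value, and suppose that

$$a_1=\mathbb E_v[\psi_1(Y)X^\top v]\ge0,\qquad a_2=\mathbb E_v\big[\psi_2(Y)\{(X^\top v)^2-1\}\big]\ge0 .$$

Both numbers are at most one and do not depend on $v$.

**Proposition A.1.** (i) If $n\ge C\log d\cdot(s/a_1^2\wedge s^2/a_2^2)$, a $K$-bit protocol has risk $o(1)$.

(ii) If $a_2\ge1/d$ and $n\ge Cs\log d/a_2^2$, a protocol with $O(sd\log^2d/a_2^2)$ bits has risk $o(1)$.

*Proof.* For a unit vector $u$, the variables $\psi_1(Y)X^\top u$ and $\psi_2(Y)\{(X^\top u)^2-1\}$ have bounded sub-exponential norms. Their means vanish under $\mathbb P_0$. Under $\mathbb P_v$, their means are $a_1u^\top v$ and $a_2(u^\top v)^2$. By Bernstein's inequality, an average of $n$ copies deviates by $t\le1$ with probability at most $2e^{-cnt^2}$.

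For (i), use the statistic that attains the minimum, with $u$ ranging over the coordinate vectors. Each machine reports whether one of its averages exceeds $a_1/(2\sqrt s)$, respectively $a_2/(2s)$, in absolute value. Since $\|v\|_\infty\ge s^{-1/2}$, a union bound proves the claim.

For (ii), publish $\lceil Cs\log d/a_2^2\rceil$ samples, rounding each entry to a multiple of $d^{-5}$ in $[-d,d]$. With probability $1-o(1)$, rounding changes every second-order average along an $s$-sparse unit vector by $O(d^{-3})$. Take a $1/2$-net of these vectors of size at most $(5d)^s$. Reject if some average over the net exceeds $a_2/3$. One net point has $u^\top v\ge7/8$, so a union bound again applies. □

## B Proof of Main Results

### B.1 Proof of Theorem 3.1

Set $p=\lceil100\log d\rceil$. The hypotheses force $d$ to be large. We may assume $B\le d^2$, since otherwise the bounds are trivial. We fix the public randomness and average over it at the end.

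**Step 1. Noisy protocols.** Call a protocol *noisy* if each written bit is flipped independently with probability $1/4$. In a noisy protocol, the probability that the next bit equals one lies in $[1/4,3/4]$, given any information about the inputs and the past.

Repeat each original bit $p$ times through this noise and decode by majority. By Hoeffding's inequality, the original transcript is recovered except with probability $Be^{-p/8}\le1/d$. It therefore suffices to treat noisy protocols of length $T=Bp\le d^3$.

**Step 2. The information spent on a feature.** Condition on $\mathbf y$ and $\mathbf U=(\mathbf u_j)_{j\le d}$. The columns $\mathbf x_j\sim N(\sqrt{1-\tau}\,\mathbf u_j,\tau I_n)$ are then independent. Let $\mathbb P^{\mathbf U}$ be the resulting law of the protocol, which is defined for every matrix $\mathbf U$. Set

$$c_{t,j}=\mathrm{Var}^{\mathbf U}\Big(\mathbb P^{\mathbf U}\big(\Pi[t]=1\mid\Pi_{t-1},\mathbf x_j\big)\Bigm|\Pi_{t-1}\Big),\qquad H_j(t)=\sum_{i\le t}c_{i,j}.$$

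We have $c_{t,j}\le1/16$. By (2.3), $c_{t,j}$ vanishes unless the speaker holds $j$. As a function of the transcript, it depends on $\mathbf U$ only through the block that contains $j$.

Pinsker's inequality, the chain rule and independence of the columns give, for every $\mathbf U$,

$$\sum_j\mathbb E^{\mathbf U}H_j(T)\le\frac12\sum_jI(\mathbf x_j;\Pi_T)\le\frac12I(\mathbf x_1,\dots,\mathbf x_d;\Pi_T)\le T. \tag{B.1}$$

Let $t^*$ be the first $t$ at which $\sum_{a\le s}H_{J_a}(t)\ge mp$, with $t^*=T$ if there is no such $t$.

**Step 3. Three lemmas.** The first lemma controls the effect of one active feature on the others. Let $q_y(\omega,u)$, for $\omega\in(0,1)$, be the quantile function of the density

$$\mu_{y,u}(z)\propto\exp\Big\{-\frac{z^2}{2(1-1/s)}+\varphi_y(z+u)\Big\}.$$

**Lemma B.1.** For $y\in\mathcal Y$ and every $\omega$, the map $u\mapsto q_y(\omega,u)$ is $\kappa$-Lipschitz.

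*Proof.* Deferred to §C.1. □

The second lemma controls the dependence between one active column and the labels.

**Lemma B.2.** Under the hypotheses of Theorem 3.1, each $j\in S$ satisfies

$$\mathbb P_S\Big(\prod_{i\le n}r(u_{ij},y_i)>e\Big)\le d^{-2}.$$

*Proof.* Deferred to §C.2. □

The third lemma is the main tool. It concerns a noisy protocol of length $T\le d^3$ whose machines have independent inputs. Each of $N\le d$ distinguished machines holds a vector $g_\ell\in\mathbb R^n$, independent of the rest of its input. Under $\mathsf P_\delta$, these vectors have law $N(\delta,I_n)$. The laws of all other inputs do not depend on $\delta$.

If the $t$-th speaker is the distinguished machine $\ell$, define

$$c_t(\delta)=\mathrm{Var}_\delta\Big(\mathsf P_\delta\big(\Pi[t]=1\mid\Pi_{t-1},g_\ell\big)\Bigm|\Pi_{t-1}\Big).$$

Otherwise set $c_t(\delta)=0$. Let $\theta(\delta)$ be the first $t$ with $\sum_{i\le t}c_i(\delta)\ge mp$, or $T$ if there is none. We call a function of transcript prefixes *monotone* if it takes values in $[0,1]$ and does not decrease when the prefix is extended.

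**Lemma B.3.** Suppose that $n\vee p\le m\le d$ and $\sigma^2mp^3\le c_1$, where $c_1$ is a sufficiently small absolute constant. Let $\nu$ be a law on $[-\sigma,\sigma]^n$ with independent centered coordinates. Draw $\delta^1,\dots,\delta^D$ independently from $\nu$.

Let the protocol, the laws of the other inputs, and monotone functions $\Psi_1,\dots,\Psi_D$ depend arbitrarily on these draws. Then, with $\mathbb E$ denoting expectation over the draws,

$$\mathbb E\,\frac1D\sum_j\mathsf E_{\delta^j}\Psi_j(\Pi_{\theta(\delta^j)})\le e\,\mathbb E\,\frac1D\sum_j\mathsf E_0\Psi_j(\Pi_T)+CN\sqrt{\frac nD}+d^{-2}.$$

*Proof.* Deferred to §C.3. □

**Step 4. Deactivating one feature.** Fix $a\le s$ and condition on $(J_b)_{b\ne a}$. Let $\mathcal P$ consist of the features on machines that hold none of these indices. Then $J_a$ is uniform on $\mathcal P$, and $D=|\mathcal P|\ge d/2$.

Write $\mathbf w=s^{-1/2}\sum_{b\ne a}\mathbf u_{J_b}$, and decompose

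$$\mathbf u_{J_b}=\mathbf u_b^\perp+\frac{\sqrt s}{s-1}\,\mathbf w,\qquad b\ne a. \tag{B.2}$$

The Gaussian residuals $(\mathbf u_b^\perp)_{b\ne a}$ are independent of $\mathbf w$, $\mathbf y$, $J_a$ and the remaining columns of $\mathbf U$. Given $\mathbf y$ and $\mathbf u_{J_a}$, the entries $w_i$ are independent with densities $\mu_{y_i,\,u_{iJ_a}/\sqrt s}$.

We can therefore generate the model as follows.

1. Draw independently, from their marginal laws, the labels $\mathbf y$, the array of residuals, the index $J_a$, and all columns $\mathbf u_j$ with $j\notin\{J_b:b\ne a\}$. Also draw independent uniform variables $\omega_1,\dots,\omega_n$. Call this law $\mathbb Q$.
2. Reweight $\mathbb Q$ by $\prod_ir(u_{iJ_a},y_i)$.
3. Set $w_i=q_{y_i}(\omega_i,u_{iJ_a}/\sqrt s)$, apply (B.2), and run the protocol under $\mathbb P^{\mathbf U}$.

For a real $u$, let $[u]_i$ be its truncation to $[-\sqrt{8\log d},\sqrt{8\log d}]$ if $y_i\in\mathcal Y$, and zero otherwise. Replace $u_{iJ_a}$ by $[u_{iJ_a}]_i$ in item 3. This changes the outcome with probability at most $n(2d^{-4}+d^{-3})\le3d^{-2}$.

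Let $\bar w_i=\mathbb E_{u\sim N(0,1)}\,q_{y_i}(\omega_i,[u]_i/\sqrt s)$. For $j\in\mathcal P$, define

$$\delta^j_i=\sqrt{\frac{1-\tau}{\tau}}\cdot\frac{\sqrt s}{s-1}\Big\{q_{y_i}\big(\omega_i,[u_{ij}]_i/\sqrt s\big)-\bar w_i\Big\}.$$

Under $\mathbb Q$, given $\mathbf y$ and $\omega$, the vectors $\delta^j$ are i.i.d. and have independent centered coordinates. By Lemma B.1,

$$|\delta_i^j|\le\sigma:=\frac{12\kappa}{s}\sqrt{\frac{\log d}{\tau}} .$$

The definition of $m$ ensures that $\sigma^2mp^3\le c_1$.

Now condition on all variables in item 1 except $J_a$. When $J_a=j$, the other active columns are

$$\mathbf x_{J_b}=\sqrt{1-\tau}\Big(\mathbf u_b^\perp+\frac{\sqrt s}{s-1}\bar{\mathbf w}\Big)+\sqrt\tau\,g_b,\qquad g_b\sim N(\delta^j,I_n).$$

The conditional laws of all remaining columns do not depend on $j$. This is the setting of Lemma B.3 with $N=s-1$. Moreover, $c_t(\delta^{J_a})=\sum_{b\ne a}c_{t,J_b}$, so $t^*\le\theta(\delta^{J_a})$.

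Let $(\Psi_j)_{j\in\mathcal P}$ be monotone functions determined by the conditioning variables. Lemma B.2 removes the reweighting at the cost of a factor $e$ and an additive $d^{-2}$. Lemma B.3 then gives

$$\mathbb E\,\Psi_{J_a}(\Pi_{t^*})\le\frac{2e^2}{d}\,\mathbb E_{\mathbb Q}\sum_{j\in\mathcal P}\mathsf E_0\Psi_j(\Pi_T)+Cs\sqrt{\frac nd}. \tag{B.3}$$

The left-hand side is an expectation in the original model.

**Step 5. Proof of (i).** First take $\Psi_j(\Pi_t)=1\wedge H_j(t)/(mp)$. For $j\in\mathcal P$, the block containing $j$ is among the conditioning variables, so this choice is admissible. The law $\mathsf P_0$ equals $\mathbb P^{\mathbf U'}$, where $\mathbf U'$ uses $\bar{\mathbf w}$ in (B.2). Hence (B.1) gives

$$\sum_{j\in\mathcal P}\mathsf E_0\Psi_j(\Pi_T)\le\frac{T}{mp}=\frac Bm .$$

Let $\mathcal O$ be the event that $\sum_aH_{J_a}(T)\ge mp$. On $\mathcal O$ we have $\sum_a\Psi_{J_a}(\Pi_{t^*})\ge1$. Summing (B.3) over $a$ yields

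$$\mathbb P(\mathcal O)\le C\Big(\frac{sB}{md}+s^2\sqrt{\frac nd}\Big). \tag{B.4}$$

Next let $\Psi_j$ vanish on incomplete transcripts, and set $\Psi_j(\Pi_T)=\mathbb P(j\in\widehat S\mid\Pi_T,\mathbf y)$. These functions are monotone and sum to at most $M$. Outside $\mathcal O$ we have $t^*=T$. Summing (B.3) over $a$ again gives

$$\mathbb P(\widehat S\cap S\ne\emptyset,\ \mathcal O^c)\le C\Big(\frac{sM}d+s^2\sqrt{\frac nd}\Big).$$

Together with (B.4), this proves (3.1).

**Step 6. Proof of (ii).** Let $f_S$ be the likelihood ratio of $(\mathbf y,\Pi_T)$ under $\mathbb P_S$ relative to $\mathbb P_0$, and let $\bar f=\mathbb E_Sf_S$. Call two supports *separated* if no machine meets both.

Suppose that $S$ and $S'$ are separated. Consider the experiment in which, given $\mathbf y$, the machines meeting $S$ draw their data from $\mathbb P_S(\cdot\mid\mathbf y)$. Independently, those meeting $S'$ draw from $\mathbb P_{S'}(\cdot\mid\mathbf y)$, and all others draw null data. By (2.3), the likelihood ratio of $(\mathbf y,\Pi_T)$ in this experiment is $f_Sf_{S'}$. Therefore $\mathbb E_0f_Sf_{S'}=1$.

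Let $\chi(\mathbf y,\Pi_T)$ be the probability that two independent posterior draws of the support are separated. The preceding identity gives

$$\mathbb E_0[\bar f^2\chi]=\mathbb E_{S,S'}\big[\mathbb 1\{S,S'\text{ separated}\}\,\mathbb E_0f_Sf_{S'}\big]\le1 .$$

Apply Step 5 to the list of all features on machines that meet a posterior draw. This list has size $sd/K$. We obtain

$$\mathbb E_0[\bar f\chi]\ge1-\varepsilon_0,\qquad \varepsilon_0=C\Big(\frac{sB}{md}+s^2\sqrt{\frac nd}+\frac{s^2}K\Big).$$

Since $0\le\chi\le1$, the two displays imply $\mathbb E_0(\bar f\chi-1)^2\le2\varepsilon_0$. The total variation distance between the null and the mixture is therefore

$$\mathbb E_0(1-\bar f)_+\le\mathbb E_0(1-\bar f\chi)_+\le\sqrt{2\varepsilon_0}.$$

This proves (3.2). □

### B.2 Proof of Corollaries 3.2 and 3.3

**Mixed regression.** Let $\gamma\le1/2$ and take $\tau=1/2$. Realize the noise in (1.1) as

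$$\epsilon=\sqrt{\gamma/2}\,(U-G)^\top v+\sqrt{1-\gamma}\,\epsilon',$$

where $\epsilon'$ is an independent standard Gaussian. This $\epsilon$ is standard Gaussian and independent of $X$. We then have $Y=\eta(\sqrt{2\gamma}\,Z+\sqrt{1-\gamma}\,\epsilon')$. Up to a term that does not depend on $z$,

$$\varphi_y(z)=-\frac{\gamma z^2}{1-\gamma}+\log\mathbb E_\eta\exp\Big(\frac{\eta\sqrt{2\gamma}\,yz}{1-\gamma}\Big).$$

It follows that $|\varphi_y''|\le4\gamma+8\gamma y^2$. Since $Y\sim N(0,1+\gamma)$, Assumption 2.1(a) holds with $\mathcal Y=\{y^2\le12\log d\}$ and $\kappa=200\gamma\log d$, provided that $\kappa\le1$.

The sign $\eta$ is independent of $Y$. With $\rho^2=2\gamma/(1+\gamma)$, we therefore have $\lambda_k(y)=\mathbb E[\eta^k]\,\rho^kh_k(y/\sqrt{1+\gamma})$. Hence

$$\Lambda\le\frac{2\alpha^2\gamma}{s}+\frac{8\gamma^2}{s^2}\le\frac{10}{n_*}. \tag{B.5}$$

In the range of Corollary 3.2(i), $s^2/\gamma^2\le sn\le d$. Thus $m\asymp s^2/(\gamma^2\log^6d)$, and all hypotheses of Theorem 3.1 hold. The lower bound follows from (3.2).

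For the upper bounds, take $\psi_1(y)=\operatorname{sign}(y)$ and $\psi_2(y)=\mathbb 1\{y^2>1+\gamma\}$. Then $a_1\asymp\alpha\sqrt\gamma$ and $a_2\asymp\gamma$. In part (i), $\gamma\ge n^{-1/2}\ge d^{-1/2}$, so $a_2\ge1/d$. Proposition A.1 applies.

**Phase retrieval.** Take $\tau=\sigma_0^2/(1+\sigma_0^2)$ and $\xi=(\sqrt\tau\,U-\sqrt{1-\tau}\,G)^\top v$. Then $\xi$ is independent of $X$, and

$$Y=f\big(\sqrt{1+\sigma_0^2}\,Z\big)+\sigma_1\epsilon .$$

The logistic log-density is Lipschitz, and $f$ is bounded and Lipschitz. Hence Assumption 2.1(b) holds for every $y$ with a constant $\kappa$. Evenness gives $\lambda_1=0$, so $\Lambda\le2/s^2$. The stated range of $n$ forces $s\ge C\log^4d$. Theorem 3.1 now applies with $m\asymp s^2/\log^4d$.

For the upper bounds, take $\psi_2=\tanh$. Then $a_2=(1-\tau)\operatorname{Cov}(\psi_2(Y),Z^2)$. This is a positive constant, because $\mathbb E[\psi_2(Y)\mid Z]$ is strictly increasing in $Z^2$. Proposition A.1 applies. □

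### B.3 Proof of Proposition 3.4

Fix the public randomness and write $\Pi$ for the complete transcript. For a feature $j$ held by machine $\ell$, define

$$f_j(x)=\frac{\mathbb E_0[A_\ell(\Pi,\cdot)\mid\mathbf x_j=x]}{\mathbb E_0A_\ell(\Pi,\cdot)},$$

where the expectations integrate the input with $(\mathbf y,\Pi)$ held fixed. This is the null posterior density of $\mathbf x_j$ relative to $\mathcal N$.

The active features lie on distinct machines. By (2.3), each transcript of positive null probability satisfies

$$\frac{\mathbb P_S(\Pi\mid\mathbf y)}{\mathbb P_0(\Pi\mid\mathbf y)}=\int\prod_{j\in S}f_j(x_j)\ \mathbb P_S(dx_S\mid\mathbf y).$$

For nonnegative numbers, $1-\prod_jz_j\le\sum_j(1-z_j)_+$. Therefore

$$\mathrm{TV}(\mathbb P_S,\mathbb P_0)\le\sum_{j\in S}\mathbb E_0\int(1-f_j(x))_+\ \mathbb P_S(\mathbf x_j\in dx\mid\mathbf y).$$

By (2.2) and Jensen's inequality, the density of $(\mathbf x_j,\mathbf y)$ relative to the product of its marginals has second moment at most $(1+\Lambda)^n$. We also have $(1-z)_+^2\le2(z\log z-z+1)$. By Cauchy–Schwarz, the $j$-th term is at most $\sqrt{2(1+\Lambda)^nI_j}$, where $I_j=I(\mathbf x_j;\Pi\mid\mathbf y)$ under $\mathbb P_0$.

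Independence of the null columns gives $\sum_jI_j\le B$. Each feature belongs to $S$ with probability $s/d$. Averaging over $S$ and applying Cauchy–Schwarz once more proves the bound. The two consequences follow by comparison with the experiment in which the data are null and independent of $S$. □

### B.4 Proof of Corollary 3.5

Fix $\varepsilon>0$. Each of the $2s$ machines simulates its own features and publishes their partial sum in every round. At the end, the machines publish $\widehat S=\{j:|\widehat v_j|\ge\varepsilon/\sqrt s\}$, which has at most $s/\varepsilon^2$ elements. The total cost is

$$B=O\big(snR(w+\log d)+s\log d/\varepsilon^2\big).$$

If $|\widehat v^\top v|\ge\varepsilon$, then $\widehat S$ meets $S$. This event has probability $o(1)$ by (3.1) in case (i), using the verification in §B.2. It has probability $o(1)$ by Proposition 3.4 in case (ii). □

## C Proof of Lemmas

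### C.1 Proof of Lemma B.1

Write $\mu=\mu_{y,u}$, $q=q_y(\omega,u)$ and $W\sim\mu$. Differentiating the identity $\int_{-\infty}^q\mu=\omega$ gives

$$\partial_uq=\frac{\operatorname{Cov}\big(\mathbb 1\{W>q\},\ \varphi_y'(W+u)\big)}{\mu(q)} .$$

In case (a), write $\mu=e^{-V}$, so that $V''\ge1/2$. Both functions $\kappa V'(z)\pm\varphi_y'(z+u)$ are nondecreasing. Each therefore has nonnegative covariance with $\mathbb 1\{W>q\}$. The numerator is thus at most

$$\kappa\operatorname{Cov}\big(\mathbb 1\{W>q\},V'(W)\big)=\kappa\mu(q)$$

in absolute value.

In case (b), suppose that $q\ge0$. The numerator is at most $2\|\varphi_y'\|_\infty\int_q^\infty\mu$ in absolute value. Moreover,

$$\frac1{\mu(q)}\int_q^\infty\mu\le e^{\sup\varphi_y-\inf\varphi_y}\int_q^\infty e^{-(z^2-q^2)/2}\,dz\le\sqrt{\pi/2}\ e^{\sup\varphi_y-\inf\varphi_y}.$$

For $q<0$, use the lower tail instead. Since $2\sqrt{\pi/2}<3$, both cases give $|\partial_uq|\le\kappa$. □

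### C.2 Proof of Lemma B.2

Norms and expectations in this proof refer to the product of the marginals of $(U_j,Y)$. Gaussian hypercontractivity gives $\|h_k\|_p\le p^{k/2}$, and Jensen's inequality gives $\|\lambda_k\|_p\le\|h_k\|_p$. The hypothesis on $s$ ensures that $\sqrt s\ge2ep^2$. By (2.2),

$$\|r-1\|_p\le\sum_{k\ge1}(p/\sqrt s)^k\le\frac1{ep}.$$

The event $\{r>1+1/p\}$ thus has product probability at most $e^{-p}$. Since $\|r\|_2^2=1+\Lambda\le2$, its probability under $\mathbb P_S$ is at most $\sqrt2\,e^{-p/2}$.

Taylor's theorem gives, for all $r\ge0$,

$$r^p\,\mathbb 1\{r\le1+1/p\}\le1+p(r-1)+2p^2(r-1)^2 .$$

The right-hand side has expectation $1+2p^2\Lambda$. A change of measure and Markov's inequality now yield

$$\mathbb P_S\Big(\prod_ir(u_{ij},y_i)>e\Big)\le\sqrt2\,ne^{-p/2}+e^{1-p}\exp(2np^2\Lambda).$$

The hypotheses give $n\Lambda\le1/(4p)$ and $n\le d$, so this is at most $d^{-2}$. □

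### C.3 Proof of Lemma B.3

We use the following standard facts.

- **Maximal inequality.** A nonnegative supermartingale with initial value $z$ ever exceeds $t$ with probability at most $z/t$.
- **Gaussian transport inequality** [17]. Every law $\rho$ on $\mathbb R^n$ satisfies $W_1(\rho,\mathcal N)^2\le2\,\mathrm{KL}(\rho\|\mathcal N)$.
- **Symmetrization and contraction** [18]. Let $\mathfrak R(\mathcal F)=\mathbb E\sup_{F\in\mathcal F}D^{-1}\sum_j\epsilon_jF(\delta^j)$, with independent random signs $\epsilon_j$. Then $\mathbb E\sup_{F}\{\int F\,d\nu-D^{-1}\sum_jF(\delta^j)\}\le2\mathfrak R(\mathcal F)$. Composing with $L$-Lipschitz scalar maps, which may vary with $j$, multiplies $\mathfrak R$ by at most $L$.

Condition on $\delta^1,\dots,\delta^D$, so that the protocol is fixed. We average over these draws only in Step 4. Set $\varepsilon=e^{-p}\le d^{-100}$.

Let $\rho_{\ell,t}$ be the posterior of $g_\ell$ given $\Pi_t$ under $\mathsf P_0$, and write $x_\delta(g)=g^\top\delta-\|\delta\|_2^2/2$. By (2.3), the likelihood ratio of $\Pi_t$ under $\mathsf P_\delta$ relative to $\mathsf P_0$ is

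$$L_t(\delta)=\prod_{\ell\le N}L_{\ell,t}(\delta),\qquad L_{\ell,t}(\delta)=\int e^{x_\delta}\,d\rho_{\ell,t}.$$

Let $\theta_0$ be the first $t$ with $\sum_{i\le t}c_i(0)\ge2mp+2$, or $T$ if there is none. This stopping time does not depend on $\delta$.

**Step 1. Truncation.** Fix any $\delta\in[-\sigma,\sigma]^n$, and let $\zeta=1/(24p)$. Define $\Phi_\delta(g)$ by truncating $x_\delta(g)$ to $[-\zeta,\zeta]$ and exponentiating.

We have $\|\delta\|_2^2\le\sigma^2m\le c_1/p^3$. For small $c_1$, the Gaussian tail bound shows that $\mathcal B=\{g:|x_\delta(g)|>\zeta\}$ satisfies

$$\mathsf P_0(g_\ell\in\mathcal B)+\mathsf P_\delta(g_\ell\in\mathcal B)\le\varepsilon,\qquad\text{and hence}\qquad\int|e^{x_\delta}-\Phi_\delta|\,d\mathcal N\le2\varepsilon. \tag{C.1}$$

Define

$$\widehat L_{\ell,t}(\delta)=\frac{\int\Phi_\delta\,d\rho_{\ell,t}}{\int\Phi_\delta\,d\mathcal N}.$$

This is a $\mathsf P_0$-martingale that starts at one and satisfies $|\widehat L_{\ell,t}-1|\le e^{2\zeta}-1\le1/(8p)$.

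By (C.1), $|L_{\ell,t}-\widehat L_{\ell,t}|$ is dominated by a nonnegative martingale with initial value at most $4\varepsilon$. Except with $\mathsf P_0$-probability $4N\sqrt\varepsilon$, all these differences therefore stay below $\sqrt\varepsilon$. On that event,

$$\log L_t(\delta)\le\frac12+\sum_\ell\log\widehat L_{\ell,t}(\delta)\qquad\text{for all }t. \tag{C.2}$$

**Step 2. The posteriors move little.** Write $\mathcal K_{\ell,t}=\mathrm{KL}(\rho_{\ell,t}\|\mathcal N)$ and $\mathcal W_{\ell,t}=W_1(\rho_{\ell,t},\mathcal N)$.

When machine $\ell$ speaks, the conditional expected increase of $\mathcal K_{\ell,t}$ is the conditional mutual information between $g_\ell$ and the new bit. Bounding binary relative entropy by $\chi^2$-divergence shows that this increase is at most $(16/3)c_t(0)\le6c_t(0)$. At most one posterior changes at each step. Consequently,

$$\exp\Big(-\frac6m\sum_{i\le t}c_i(0)\Big)\prod_\ell\Big(1+\frac{\mathcal K_{\ell,t}}m\Big)$$

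is a supermartingale that starts at one. For $t\le\theta_0$ we have $\sum_{i\le t}c_i(0)\le3mp$. Hence, except with probability $\varepsilon$,

$$\sum_\ell\log(1+\mathcal K_{\ell,t}/m)\le19p\qquad\text{for all }t\le\theta_0 .$$

The martingale $\int e^{\|g\|_2^2/4}\,d\rho_{\ell,t}$ starts at $2^{n/2}$. Except with probability $N\varepsilon$, it stays below $2^{n/2}e^p$ for every $\ell$. Jensen's inequality then gives $\int\|g\|_2^2\,d\rho_{\ell,t}\le6m$, and so $\mathcal W_{\ell,t}^2\le12m$. Combining this with the transport inequality,

$$\mathcal W_{\ell,t}^2\le12(\mathcal K_{\ell,t}\wedge m)\le12m\log_2(1+\mathcal K_{\ell,t}/m).$$

Thus, except with $\mathsf P_0$-probability $(N+1)\varepsilon$,

$$\sum_\ell\mathcal W_{\ell,t}^2\le Cmp\qquad\text{for all }t\le\theta_0. \tag{C.3}$$

**Step 3. An independent shift.** Draw $\delta\sim\nu$ independently of a transcript drawn from $\mathsf P_0$. For all $g,g'$,

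$$|\Phi_\delta(g)-\Phi_\delta(g')|\le e^\zeta|(g-g')^\top\delta|.$$

The coordinates of $\delta$ are independent, centered and bounded, so $\|z^\top\delta\|_{L^{2p}(\nu)}\le C\sigma\sqrt p\,\|z\|_2$ for every $z$. Couple $\rho_{\ell,t}$ and $\mathcal N$ optimally and apply Minkowski's inequality. This gives

$$\|\widehat L_{\ell,t}-1\|_{L^{2p}(\nu)}\le C\sigma\sqrt p\ \mathcal W_{\ell,t}.$$

Let $V_t(\delta)=\sum_\ell(\widehat L_{\ell,t}(\delta)-1)^2$. On the event (C.3), for $t\le\theta_0$ and small $c_1$,

$$\|V_t\|_{L^p(\nu)}\le C\sigma^2mp^2\le\frac1{16ep}.$$

By Markov's inequality, $V_t(\delta)\le1/(16p)$ for all $t\le\theta_0$, outside a set of shifts of $\nu$-measure at most $T\varepsilon$.

For each fixed $\delta$, the product $\prod_\ell\{1+4p(\widehat L_{\ell,t}(\delta)-1)\}$ is a positive $\mathsf P_0$-martingale, again because at most one factor changes at a time. It stays below $e^p$ except with probability $\varepsilon$. We have $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. On the intersection of these events,

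$$\sum_\ell\log\widehat L_{\ell,t}(\delta)\le\sum_\ell(\widehat L_{\ell,t}(\delta)-1)\le\frac14+4pV_t(\delta)\le\frac12\qquad\text{for all }t\le\theta_0 .$$

Combining this with (C.2) and adding the exceptional probabilities gives

$$\int\mathsf P_0\Big(\max_{t\le\theta_0}L_t(\delta)>e\Big)\,\nu(d\delta)\le d^{-10}.$$

One noisy bit changes $L_t(\delta)$ by a factor of at most three. At its first crossing of $e$, the likelihood ratio is therefore at most $3e$. Changing measure at that time bounds the same integral, with $\mathsf P_\delta$ in place of $\mathsf P_0$, by $9d^{-10}$. It follows that

$$\int\mathsf E_0[L_{\theta_0}(\delta)\wedge e]\,\nu(d\delta)\ge\int\mathsf P_\delta\big(L_{\theta_0}(\delta)\le e\big)\,\nu(d\delta)\ge1-9d^{-10}. \tag{C.4}$$

**Step 4. The shifts known to the protocol.** Let $\mathcal F$ be the class of functions

$$F(\delta)=e\wedge\prod_{\ell\le N}\int\Phi_\delta\,d\rho_\ell,$$

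where the $\rho_\ell$ range over all probability measures on the ball of radius $4\sqrt m$. This class does not depend on the protocol.

We bound its Rademacher complexity from the inside out. The linear functions $\delta\mapsto g^\top\delta$, with $g$ in the ball, have complexity at most $4\sqrt m\,\sigma\sqrt{n/D}\le\sqrt{n/D}$. Passing to $\Phi_\delta(g)$ costs a factor of at most two, by contraction. Taking mixtures does not increase the complexity. The logarithm is 2-Lipschitz on $[e^{-\zeta},e^\zeta]$. Summing over $\ell$ costs a factor $N$, and the map $z\mapsto e\wedge e^z$ is $e$-Lipschitz. Therefore

$$\mathbb E\sup_{F\in\mathcal F}\Big\{\int F\,d\nu-\frac1D\sum_jF(\delta^j)\Big\}\le8eN\sqrt{\frac nD}. \tag{C.5}$$

Let $\rho_\ell'$ be obtained from $\rho_{\ell,\theta_0}$ by moving all mass outside the ball to the origin. Let $F_\Pi\in\mathcal F$ be the corresponding function. The expected mass moved is at most $2^{n/2}e^{-4m}\le\varepsilon$. By (C.1), every $\delta\in[-\sigma,\sigma]^n$ thus satisfies

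$$\mathsf E_0\Big|L_{\ell,\theta_0}(\delta)-\int\Phi_\delta\,d\rho_\ell'\Big|\le3\varepsilon .$$

Except with probability $3N\sqrt\varepsilon$, all $N$ differences are at most $\sqrt\varepsilon$. The logarithms of the two products then differ by at most $2N\sqrt\varepsilon$. Hence

$$\mathsf E_0\big|F_\Pi(\delta)-(L_{\theta_0}(\delta)\wedge e)\big|\le d^{-10}.$$

This estimate holds for every $\delta$ in the cube, including each $\delta^j$. Combining it with (C.4) and (C.5) gives

$$\mathbb E\,\frac1D\sum_j\mathsf E_0[L_{\theta_0}(\delta^j)\wedge e]\ge1-CN\sqrt{\frac nD}-11d^{-10}.$$

Each stopped likelihood ratio has mean one. The expected average of $\mathsf E_0(L_{\theta_0}(\delta^j)-e)_+$ is therefore at most $CN\sqrt{n/D}+11d^{-10}$. Since $L\Psi\le e\Psi+(L-e)_+$ for $\Psi\in[0,1]$, monotonicity gives

$$\mathbb E\,\frac1D\sum_j\mathsf E_{\delta^j}\Psi_j(\Pi_{\theta_0})\le e\,\mathbb E\,\frac1D\sum_j\mathsf E_0\Psi_j(\Pi_T)+CN\sqrt{\frac nD}+11d^{-10}. \tag{C.6}$$

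**Step 5. Comparison of the stopping times.** Fix any $\delta\in[-\sigma,\sigma]^n$, and let $\rho^\delta_{\ell,t}$ be the posterior of $g_\ell$ under $\mathsf P_\delta$. By (2.3), $\rho_{\ell,t}$ is proportional to $e^{-x_\delta}\rho^\delta_{\ell,t}$.

The process $\int_{\mathcal B}(1+e^{-x_\delta})\,d\rho^\delta_{\ell,t}$ is a $\mathsf P_\delta$-martingale. Its initial value is at most $\varepsilon$ by (C.1). Except with $\mathsf P_\delta$-probability $N\sqrt\varepsilon$, it stays below $\sqrt\varepsilon$ for every $\ell$.

The probability of the next bit given $(\Pi_{t-1},g_\ell)$, for the speaker $\ell$, does not depend on $\delta$. Bound its variance under $\rho_{\ell,t-1}$ by its second moment about its $\rho^\delta_{\ell,t-1}$-mean. On the preceding event, this yields

$$c_t(0)\le\frac{e^\zeta c_t(\delta)+\sqrt\varepsilon}{e^{-\zeta}(1-\sqrt\varepsilon)}\le2c_t(\delta)+2\sqrt\varepsilon .$$

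Summing up to $\theta(\delta)$,

$$\sum_{t\le\theta(\delta)}c_t(0)\le2\Big(mp+\frac1{16}\Big)+2T\sqrt\varepsilon<2mp+2 .$$

Thus $\theta(\delta)\le\theta_0$ except with $\mathsf P_\delta$-probability $N\sqrt\varepsilon$. By monotonicity,

$$\mathsf E_{\delta^j}\Psi_j(\Pi_{\theta(\delta^j)})\le\mathsf E_{\delta^j}\Psi_j(\Pi_{\theta_0})+N\sqrt\varepsilon .$$

Together with (C.6), this proves the lemma. □
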